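# How Close to an Isometry Can Linear Attention Be? Sharp Limits for Attention boosted Individualized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Attention boosted Individualized Regression assumes that linear self-attention features satisfy a restricted isometry property. No dataset with patch dimension $d\ge2$ satisfies this assumption, and we determine how close a dataset can come. For any $n$ images with $p$ patches each, the restricted condition number over single heads is at least $\max\{2\sqrt d-2,\ d(p/n)^{1/3}\}$. For large $d$, low-rank images attain this order whenever $p\ge d$ and $n\ge Cpd$, and they attain $2\sqrt d+O(1)$ once $n$ is sufficiently large. In the same range, with Gaussian noise and bounded signal power, the smallest minimax risk over all designs exceeds the usual isometric rate by exactly this order. We also prove a tradeoff with computation. If the largest signal power of a design is $K$ times the average and $d\ge3$, then the worst-case local contraction factor of noiseless, unpenalized alternating minimization is at least $1-40K/d$. For large $d$, $p$ and $n$, this is sharp up to constants throughout $\sqrt d\lesssim K\lesssim d$.

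## 1 Introduction

Individualized regression allows the coefficients of a model to depend on the sample. For matrix-valued data, Yang, Cao and Feng [20] generate such coefficients from the relations among the patches of each image. Their model, Attention boosted Individualized Regression (AIR), contains one self-attention head. For linear attention, they show that alternating minimization contracts at a dimension-free rate under a restricted isometry property (RIP). Three quantities govern this guarantee: the isometry constant, the statistical error and the contraction factor.

The analysis belongs to the literature on matrix sensing, where RIP yields optimal estimation error [3] and geometric convergence of alternating minimization [6]. Related questions have been studied for attention. For instance, [21] learned linear attention by lifting it to a linear model, and [5] classified the weights that compute the same function. Upper bounds on the condition number of the attention Jacobian were given in [13], and [12] proved prediction bounds for a diagonalized attention model of individualized regression. These works leave open how well conditioned attention can be on the most favorable data.

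Beyond attention, structure in the measurements is known to obstruct isometry. It was shown in [2] that Gaussian rank-one projections cannot satisfy RIP with few samples. Closest to our question, [19] and [14] found optimal condition numbers over all designs for phase retrieval and for positive semidefinite matrix sensing. We borrow the idea of averaging over test parameters from [19], and that of testing against a single measurement from [2]. Their results do not cover attention features, which are cubic in the data.

This paper bounds all three quantities for arbitrary designs, and constructs designs that meet the bounds. The best condition number has order
$$K_*=\sqrt d+d\,(p/n)^{1/3}$$
when $p\ge d$, $d$ is large and $n\ge Cpd$. It decreases from $d^{2/3}$ at $n\asymp pd$ to $\sqrt d$ at $n\asymp pd^{3/2}$, and further data do not improve its order. With bounded signal power, the same factor enters the best attainable estimation error. Moreover, a dimension-free contraction factor forces this loss to be of order at least $d$. To our knowledge, these are the first sharp conditioning bounds for attention that range over all designs.

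The lower bounds make no distributional assumption. They therefore survive whitening, normalization and any other fixed preprocessing that preserves the dimensions.

## 2 Attention boosted individualized regression

A *design* is a list $X_1,\dots,X_n\in\mathbb R^{p\times d}$, not all zero, with $d\ge2$. We study the model analyzed in [20, Section 5], which has no homogeneous part:
$$y_i=f_{W,D}(X_i)+\varepsilon_i,\qquad f_{W,D}(X)=\langle D,XWS\rangle,\qquad S=X^\top X. \tag{1}$$
Here $W\in\mathbb R^{d\times d}$, $D\in\mathbb R^{p\times d}$, and the $\varepsilon_i$ are independent $N(0,\sigma^2)$. Unmarked norms are Euclidean or Frobenius. The letters $c,C,d_0$ denote positive absolute constants, and $c,C$ may change between lines.

Write $W\circ D=\mathrm{vec}(W)\mathrm{vec}(D)^\top$. For $M=\sum_hW_h\circ D_h$, put $f_M=\sum_hf_{W_h,D_h}$ and
$$F(M)=n^{-1/2}\big(f_M(X_1),\dots,f_M(X_n)\big),\qquad F(W,D)=F(W\circ D).$$
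The $k$-RIP with constant $\delta_k<1$ requires $\big|\|F(M)\|^2-\|M\|^2\big|\le\delta_k\|M\|^2$ whenever $\mathrm{rank}\,M\le k$. Theorems 5.2 and 5.3 of [20] assume it with $k=2$.

**Conditioning.** Let $\alpha$, $\mu$ and $\beta$ be the minimum, the uniform average and the maximum of the signal power $\|F(W,D)\|^2$ over $\|W\|=\|D\|=1$. The restricted condition number is $\beta/\alpha$. After the best rescaling of the images, $\delta_1=(\beta-\alpha)/(\beta+\alpha)$. We prove our lower bounds for the smaller ratio
$$K=\beta/\mu\le\beta/\alpha,$$
so that they cannot be attributed to a few degenerate directions.

**Statistical error.** Rank-one heads need not be identifiable [5]. We stay away from them by taking
$$\Theta=\{(W,D):\ \|W\|=\|D\|=1,\ \|W\|_{\rm op}\le3/4\}.$$
As in [20], $\mathrm{dist}$ denotes the sine of the angle between two matrices. The minimax risk of a design is
$$\mathcal R=\inf_{\widehat W,\widehat D}\ \sup_\Theta\ \mathbb E\big[\mathrm{dist}^2(\widehat W,W)+\mathrm{dist}^2(\widehat D,D)\big].$$

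**Contraction.** One sweep of alternating minimization solves least squares for $D$, then for $W$, and normalizes. We consider it without noise or penalty. If both least squares problems are nonsingular at the truth, the sweep is a smooth map of the direction of $W$ near the true direction, which it fixes. Let $\varrho(W,D)$ be the spectral radius of its derivative there. In the singular case, set $\varrho(W,D)=1$. Any contraction factor valid throughout a neighborhood of the truth is at least $\varrho(W,D)$. We write $\varrho=\sup_\Theta\varrho(W,D)$.

## 3 Restricted isometry and attention

We first note that the 2-RIP always fails. The matrix $M=(e_1e_1^\top)\circ(e_1e_2^\top)-(e_1e_2^\top)\circ(e_1e_1^\top)$ has rank two, and $f_M(X)=X_{11}(S_{12}-S_{21})=0$. This is the exchange of keys and values identified in [5]. More generally, $f_M$ depends only on the symmetrized array
$$M^s_{jabc}=\tfrac12\sum_h\big\{(W_h)_{ab}(D_h)_{jc}+(W_h)_{ac}(D_h)_{jb}\big\}.$$
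One might try to repair the assumption by replacing $\|M\|$ with $\|M^s\|$. For a single head, their squares differ by a factor of at most two (Lemma A.1). The next theorem therefore shows that such a repair cannot have dimension-free constants.

**Theorem 3.1.** *Every design satisfies*
$$K\ \ge\ \max\left\{\frac{2d}{\sqrt d+1},\ \ d\left(\frac pn\right)^{1/3}\right\}. \tag{2}$$
*Moreover, for some rank-one $D$, the Gram matrix of $W\mapsto F(W,D)$ is nonzero, and its largest eigenvalue is at least $2d/(\sqrt d+1)\ge2\sqrt d-2$ times its mean eigenvalue.*

For intuition, consider images with $r$ equal nonzero singular values. Three kinds of head have unusually large signal power:

- With $W\propto I$, each patch attends to itself. This gives $d/r$ times the average power.
- With $W=vv^\top$ and $D=av^\top$, keys and values are aligned. This gives at least $r$ times the average for some $a,v$.
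- A head fitted to one image gives at least $pd^3/(nr^2)$ times the average.

The largest of the three ratios is smallest at $r\asymp K_*$.

**Remark 3.2.** The last assertion of Theorem 3.1 also applies to softmax attention at $W=0$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/p$. If $\Pi D=D$, the derivative of $\langle D,\mathrm{softmax}(XWX^\top)X\rangle$ at zero is $W\mapsto f_{W,D}(\Pi X)/p$. Provided some $\Pi X_i\ne0$, we may apply the theorem with $\mathbf 1^\perp$ in place of $\mathbb R^p$. The Gauss–Newton matrix then obeys the same eigenvalue bound for some $D$.

## 4 Construction

In this section, we give designs that attain (2). Estimation requires control of differences of heads, so we ask for more than a bound on $\beta/\alpha$.

**Definition 4.1.** A design is *$L$-stable* if $\|F(M)\|^2\ge(\beta/L)\|M^s\|^2$ for all $M$ of rank at most two.

By Lemma A.1, an $L$-stable design has $K\le\beta/\alpha\le2L$. Our building block is the random image
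$$X=UV^\top,\qquad U\in\mathbb R^{p\times R},\quad V\in\mathbb R^{d\times R}, \tag{3}$$
where the rank $R$ is random and, given $R$, the matrices $U,V$ are independent uniform orthonormal frames.

The rank is randomized to prevent a cancellation. At a fixed rank $r$, the head $W=I-(d/r)vv^\top$, $D=av^\top$ has response $(a^\top Xv)(1-(d/r)v^\top Sv)$, whose second factor is small when $r$ is large. Two distinct ranks are enough to avoid this.

**Theorem 4.2.** *Let $d\ge d_0$.*

*(a) If $p\ge d$ and $n\ge Cpd$, there is a $CK_*$-stable design.*

*(b) If $p\ge2\sqrt d$ and $n>p^2d^6$, there is a design with $\beta/\alpha\le2\sqrt d+C$.*

The sample size in (a) is optimal in order, since $\alpha=0$ when $n<pd$. In the range of (b), the two theorems show that the best rank-one isometry constant is
$$\delta_1=1-d^{-1/2}+O(d^{-1}).$$

## 5 Theoretical analysis

The failure of an assumption does not by itself exclude its usual conclusions. We now show that $K$ limits those conclusions too, beginning with the statistical error.

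**Theorem 5.1.** *Let $d\ge3$. Every design satisfies the first inequality below, and every $L$-stable design satisfies the second:*
$$\mathcal R\ge c\min\left\{1,\ K\,\frac{\sigma^2pd}{n\beta}\right\},\qquad \mathcal R\le C\min\left\{1,\ L\,\frac{\sigma^2(pd+d^2)}{n\beta}\right\}.$$
*Consequently, for $p\ge d\ge d_0$ and $n\ge Cpd$,*
$$\inf_{\text{designs with }\beta\le2}\mathcal R\ \asymp\ \min\left\{1,\ \Big(\sqrt d+d\,(p/n)^{1/3}\Big)\frac{\sigma^2pd}{n}\right\}. \tag{4}$$

Some normalization is necessary in (4), because enlarging the images reduces the relative noise. The constraint $\beta\le2$ is implied by the upper half of the RIP. Measurements that satisfy RIP give squared error of order $\sigma^2pd/n$ in these dimensions [3]. Thus the attention structure costs a factor of order $K_*$, even with the best design and estimator.

**Theorem 5.2.** *(a) If $d\ge3$, every design satisfies*
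$$\varrho\ \ge\ 1-40K/d.$$
*(b) Let $d\ge d_0$, let $2\le r\le\sqrt d$ be an integer, and suppose $p\ge2r$ and $n>p^2d^6$. Then there is a $(Cd/r)$-stable design with $\varrho\le1-c/r$.*

Together, Theorems 5.1 and 5.2(a) give, for every design with $d\ge3$,
$$\mathcal R\ \ge\ c\min\left\{1,\ (1-\varrho)\,d\cdot\frac{\sigma^2pd}{n\beta}\right\}.$$
Hence the optimization error and the statistical error cannot be improved independently. A contraction factor $\varrho\le1/2$ forces $K\ge d/80$. A design with $K\asymp\sqrt d$ forces, at the worst parameter, at least order $\sqrt d$ sweeps for each asymptotic halving of the error. Part (b) attains every intermediate tradeoff up to constants.

## 6 Examples

The simulations in [20] use $p=49$ patches of dimension $d=16$. For any images of this shape, Theorem 3.1 gives $\beta/\alpha\ge6.4$, and so $\delta_1>0.72$. The contraction estimates in [20] need an isometry constant below $1/6$. Theorem 3.1 excludes this already at rank one for every $d\ge2$.

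Images with independent standard Gaussian entries are far from optimal. Let $d\ge3$, and take $W=uv^\top$ and $D=ab^\top$ with unit vectors and $u\perp v,b$. Then $f_{W,D}(X)=(a^\top Xu)\langle Xv,Xb\rangle$. Its second moment is $p(p+2)$ if $b=v$, and $p$ if $b\perp v$. The population condition number is therefore at least $p+2$, compared with the optimum $2\sqrt d+O(1)$.

## 7 Discussion

We have shown how far the isometry constant, the statistical error and the contraction factor of linear AIR can be improved by the choice of data. Several limitations remain. First, the matching construction at $n\asymp pd$ requires $p\ge d$, and the sample size in Theorems 4.2(b) and 5.2(b) is not optimized. Second, the upper bound in Theorem 5.1 uses global least squares, for which we claim no efficient algorithm. Finally, the results on contraction are local and concern the worst parameter in $\Theta$. They are compatible with good performance on particular instances, such as those reported in [20].

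## References

[1] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[2] T. T. Cai and A. Zhang. ROP: Matrix recovery via rank-one projections. *Annals of Statistics*, 43(1), 2015.

[3] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4), 2011.

[4] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2), 1995.

[5] N. W. Henry, G. L. Marchetti, and K. Kohn. Geometry of lightning self-attention: Identifiability and dimension. In *ICLR*, 2025.

[6] P. Jain, P. Netrapalli, and S. Sanghavi. Low-rank matrix completion using alternating minimization. In *STOC*, 2013.

[7] V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015(23), 2015.

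[8] F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics*, 67(11), 2014.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[11] I. V. Oseledets, M. V. Rakhuba, and A. Uschmajew. Alternating least squares as moving subspace correction. *SIAM Journal on Numerical Analysis*, 56(6), 2018.

[12] B. Peng, L. Lin, F. Wang, and L. Feng. Diagonalized attention for individualized regression: Latent-row localization and prediction. *arXiv:2609.21320*, 2026.

[13] H. Saratchandran and S. Lucey. Spectral conditioning of attention improves transformer performance. *arXiv:2603.07162*, 2026.

[14] M. Sun and Z. Xu. Optimal condition numbers in low-rank positive semidefinite matrix sensing. *arXiv:2608.22418*, 2026.

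[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

[19] Y. Xia, Z. Xu, and Z. Xu. Stability in phase retrieval: Characterizing condition numbers and the optimal vector set. *arXiv:2404.07515*, 2024.

[20] G. Yang, Y. Cao, and L. Feng. Attention boosted individualized regression. In *NeurIPS*, 2024.

[21] M. Yau, E. Akyürek, J. Mao, J. B. Tenenbaum, S. Jegelka, and J. Andreas. Learning linear attention in polynomial time. In *NeurIPS*, 2025.

# Appendix

## A Proofs

Throughout, $\mathbb E_n$ is the average over the design, $m_k=\mathrm{tr}\,S^k$, and $\mathcal N$ denotes a covering number.

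### A.1 Useful lemmas

We use the following published facts.

**(F1)** [8, Theorem 3.5(a) and (2.1)]. Let $\mathcal A$ be a set of matrices with operator norms at most $\theta$, and let $g$ be standard Gaussian. Then
$$\mathbb E\sup_{\Phi\in\mathcal A}\|\Phi g\|\le C\sup_{\Phi\in\mathcal A}\|\Phi\|+C\int_0^\theta\sqrt{\log\mathcal N(\mathcal A,\|\cdot\|_{\rm op},\epsilon)}\,d\epsilon.$$

**(F2)** Let $|\cdot|\le\|\cdot\|$ be a seminorm on $\mathbb R^{d\times d}$, let $\ell=\mathbb E|G|$ for a standard Gaussian matrix $G$, and let $\mathbb B$ be the Frobenius unit ball. Then
$$\int_0^\infty\sqrt{\log\mathcal N(\mathbb B,|\cdot|,\epsilon)}\,d\epsilon\le C(1+\ell\log d).$$
Indeed, the integrand vanishes for $\epsilon>1$. It is at most $C\ell/\epsilon$ by the dual Sudakov inequality [9], and at most $d\sqrt{\log(3/\epsilon)}$ by volume. Use the latter bound below $d^{-2}$.

**(F3)** [15]. Let $0\preceq Y_i\preceq I$ be independent $m\times m$ matrices, and let $t\ge e^2\|\sum_i\mathbb EY_i\|_{\rm op}$. Then $\mathbb P(\|\sum_iY_i\|_{\rm op}\ge t)\le me^{-t}$.

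**(F4)** If $q(x,\vartheta)$ is a polynomial of degree at most four in $\vartheta\in\mathbb R^m$, the sets $\{x:q(x,\vartheta)>0\}$ have VC dimension at most $Cm$ [18]. Their empirical frequencies on $n$ i.i.d. samples therefore have expected uniform deviation at most $C\sqrt{m/n}$ [17]. Under any probability measure, a subfamily whose pairwise symmetric differences have measure at least $\epsilon$ has at most $(C/\epsilon)^{Cm}$ members [4].

We also use the standard moments of a uniform orthonormal pair $u_1,u_2\in\mathbb R^d$. For symmetric $H,H'$,
$$\mathbb E(u_1^\top Hu_1)(u_1^\top H'u_1)=\frac{\mathrm{tr}H\,\mathrm{tr}H'+2\,\mathrm{tr}(HH')}{d(d+2)}, \tag{5}$$
$$\mathbb E(u_1^\top Hu_2)^2=\tfrac14\mathbb E(u_1^\top Hu_1-u_2^\top Hu_2)^2=\frac{\mathrm{tr}H^2-(\mathrm{tr}H)^2/d}{(d-1)(d+2)}\le\frac{\mathrm{tr}H^2}{d^2}. \tag{6}$$

**Lemma A.1.** *If $M$ has rank one, then $\frac12\|M\|^2\le\|M^s\|^2\le\|M\|^2$. If $M=W_1\circ D_1+W_2\circ D_2$ with $\|W_1\|=1$ and $\|W_1\|_{\rm op}\le3/4$, then $\|M^s\|^2\ge\|M\|^2/8$.*

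*Proof.* Expanding the definition gives
$$2\|M^s\|^2=\|M\|^2+\sum_{h,h'}\langle D_hW_{h'}^\top,D_{h'}W_h^\top\rangle.$$
The first claim follows. For the second, we may take $W_2$ to be a unit matrix orthogonal to $W_1$, so that $\|M\|^2=\|D_1\|^2+\|D_2\|^2$. The terms with $h=h'$ are nonnegative. The other two sum to at least $-2\|D_1\|\|D_2\|\|W_1\|_{\rm op}\ge-\frac34\|M\|^2$. □

For $M=\sum_hW_h\circ D_h$, define the linear functions
$$A=\sum_hD_hW_h^\top,\qquad B=\sum_h\big\{(\mathrm{tr}W_h)D_h+D_hW_h\big\}.$$

**Lemma A.2.** *Let $X$ follow (3) with a fixed rank $1\le R\le\min\{p,d/4\}$. Then*
$$p\,\mathbb Ef_M(X)^2=\gamma_1\|A\|^2+2\gamma_2\langle A,B\rangle+\gamma_3\|B\|^2+2\gamma_2\|M^s\|^2+4\gamma_3\zeta, \tag{7}$$
*where $\zeta$ depends only on $M$, $|\zeta|\le\|M^s\|^2$, and $\gamma_k=R^{4-k}d^{-3}(1+O(R/d))$ with an absolute implied constant.*

*Proof.* Here $S=P=VV^\top$, and $\mathbb E_UX_{ja}X_{j'a'}=\delta_{jj'}P_{aa'}/p$. Write $T=M^s$. Since $f_M=\sum T_{jabc}X_{ja}P_{bc}$,
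$$p\,\mathbb Ef_M^2=\sum T_{jabc}T_{ja'b'c'}\,\mathbb E[P_{aa'}P_{bc}P_{b'c'}].$$
By orthogonal invariance, the last expectation is a linear combination of the 15 products of Kronecker deltas that pair its six indices. By symmetry, the coefficient of a pairing depends only on whether it retains three, one or none of the pairs $(aa'),(bc),(b'c')$. These coefficients are, respectively,
$$\gamma_1=\mathbb EP_{11}P_{22}P_{33},\qquad\gamma_2=\mathbb EP_{11}P_{23}^2,\qquad\gamma_3=\mathbb EP_{12}P_{23}P_{31}.$$

We have $\sum_bT_{jabb}=A_{ja}$ and $\sum_aT_{jaac}=B_{jc}/2$. The pairing of the first kind contributes $\|A\|^2$. The six of the second kind contribute $2\|T\|^2+2\langle A,B\rangle$. The eight of the third kind contribute $\|B\|^2+4\zeta$, where $\zeta=\sum T_{jabc}T_{jbac}$. This proves (7), and $|\zeta|\le\|T\|^2$ by Cauchy–Schwarz.

Put $b_1=\mathbb EP_{11}P_{22}$ and $b_2=\mathbb EP_{12}^2$. From (6) and $\mathrm{tr}P=R$,
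$$b_2=\frac{R(d-R)}{d(d-1)(d+2)},\qquad db_1+2b_2=\frac{R^2}d.$$
Contracting the third moments with $\mathrm{tr}P=R$ and $P^2=P$ gives
$$d\gamma_1+4\gamma_2=Rb_1,\qquad d\gamma_2+4\gamma_3=Rb_2,\qquad2\gamma_2+(d+2)\gamma_3=b_2.$$
Hence $\gamma_3=b_2(d-2R)/\{(d-2)(d+4)\}$. Back substitution gives the stated estimates. □

For a random rank, (7) holds with each $\gamma_k$ replaced by its mean.

**Lemma A.3.** *Let $d\ge d_0$, $2\le r\le d^{2/3}$ and $p\ge2r$. Let $R$ be uniform on $\{r,2r\}$, and put $s=r^2/(pd^3)$. Then, for all $M$,*
$$\mathbb Ef_M(X)^2\asymp s\big(\|M^s\|^2+r\|A\|^2+\|B\|^2/r\big). \tag{8}$$
*In particular, $\mathbb Ef_{W,D}(X)^2\le Cs(r+d/r)$ for unit $W,D$.*

*Proof.* Up to factors $1+O(d^{-1/3})$, we have $d^3(\gamma_1,\gamma_2,\gamma_3)=(\frac92r^3,\frac52r^2,\frac32r)$. Since $9\cdot3>5^2$, the first three terms of (7) together are comparable to $d^{-3}(r^3\|A\|^2+r\|B\|^2)$. Since $5r^2-6r\ge2r^2$, the last two together are comparable to $d^{-3}r^2\|M^s\|^2$. For unit $W,D$, use $\|A\|\le1$ and $\|B\|\le\sqrt d+1$. □

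**Lemma A.4.** *Let $X$ have compact support, and let $n>p^2d^6$. There are $X_1,\dots,X_n$ with $\|F(M)\|^2=\mathbb Ef_M(X)^2$ for every $M$.*

*Proof.* Quadratic forms in $M$ lie in a space of dimension at most $p^2d^6$. By Carathéodory's theorem, the mean form is a convex combination $\sum_{i\le n}w_if_M(X_i')^2$. As $f_M^2$ is homogeneous of degree six, take $X_i=(nw_i)^{1/6}X_i'$. □

**Lemma A.5.** *Let $d\ge3$, and let $h$ be a polynomial of degree at most four in the entries of two independent Haar matrices in $SO(d)$. Then $\|h\|_{L^4}\le C\|h\|_{L^2}$.*

*Proof.* In the Frobenius metric, $SO(d)^2$ has Ricci curvature $(d-2)/4$ [10]. Hypercontractivity [1] gives $\|e^{t\Delta}\|_{L^2\to L^4}\le1$ for $t=2\log3/(d-2)$. An orthonormal basis $(J)$ of the skew-symmetric matrices satisfies $-\sum J^2=\frac{d-1}2I$. On the $k$-th tensor power, each $J$ acts as a sum of $k$ terms, so Cauchy–Schwarz bounds the corresponding operator by $k^2(d-1)/2$. Thus $-\Delta$ preserves polynomials of degree at most four and has eigenvalues at most $Cd$ on them. It follows that $\|h\|_{L^4}\le\|e^{-t\Delta}h\|_{L^2}\le C\|h\|_{L^2}$. □

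The last lemma is the usual linearization of alternating least squares; see [11].

**Lemma A.6.** *Let $y=F(W,D)$, and let $\mathcal U$ and $\mathcal V$ be the ranges of $F(\cdot,D)$ and $F(W,\cdot)$. If both maps are injective, then*
$$1-\varrho(W,D)=\min\big\{\|g-h\|^2/\|g\|^2:\ 0\ne g\in\mathcal U,\ g\perp y,\ h\in\mathcal V\big\}. \tag{9}$$

*Proof.* Start a sweep at $W+\epsilon W'$. To first order, it produces $D+\epsilon D'$ and then $W+\epsilon W''$. The residual vanishes at $\epsilon=0$, so differentiating the normal equations gives
$$F(W,D')=-\Pi_{\mathcal V}F(W',D),\qquad F(W'',D)=-\Pi_{\mathcal U}F(W,D'),$$
where $\Pi$ denotes orthogonal projection. Passing to directions removes the line through $y\in\mathcal U\cap\mathcal V$. The derivative of the sweep is therefore similar to $\Pi_{\mathcal U}\Pi_{\mathcal V}$ on $\mathcal U\cap y^\perp$. This operator is symmetric and positive semidefinite, with largest eigenvalue $\max_g\|\Pi_{\mathcal V}g\|^2/\|g\|^2$. □

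### A.2 Proof of Theorem 3.1

For independent unit matrices $W,D$ with isotropic second moments, $\mathbb E\langle D,XWS\rangle^2=m_1m_2/(pd^3)$. Hence
$$pd^3\mu=\mathbb E_n[m_1m_2]. \tag{10}$$

Let $a\in\mathbb R^p$ and $v\in\mathbb R^d$ be independent uniform unit vectors. Take $D=av^\top$ and $W_v=I/\sqrt d+vv^\top$, so that $\|W_v\|^2=2+2/\sqrt d$. Using $\|x+x'\|^2\ge4\langle x,x'\rangle$,
$$\mathbb E_af_{W_v,D}(X)^2=\frac1p\left\|\frac{XSv}{\sqrt d}+(v^\top Sv)Xv\right\|^2\ge\frac4{p\sqrt d}(v^\top S^2v)(v^\top Sv).$$
Chebyshev's sum inequality gives $dm_3\ge m_1m_2$. By (5), the mean of $(v^\top S^2v)(v^\top Sv)$ is then at least $m_1m_2/d^2$. With (10), we obtain
$$\beta\ \ge\ \mathbb E_{a,v}\frac{\|F(W_v,av^\top)\|^2}{\|W_v\|^2}\ \ge\ \frac{4\sqrt d\,\mu}{2+2/\sqrt d}=\frac{2d}{\sqrt d+1}\,\mu.$$
This is the first bound in (2). Since $av^\top$ is isotropic, the mean eigenvalue of the Gram matrix of $F(\cdot,av^\top)$ has expectation $\mu>0$. The same display therefore proves the last assertion.

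Next take $W=vv^\top$ and $D=av^\top$, for which $f_{W,D}(X)=(a^\top Xv)(v^\top Sv)$. Averaging over $a,v$ and applying Jensen's inequality gives $\mathbb E_nm_1^3\le pd^3\beta$. Choosing instead the leading singular vectors of $X_i$ gives $\|X_i\|_{\rm op}^6\le n\beta$. As $m_2\le\|X\|_{\rm op}^2m_1$,
$$pd^3\mu\le(n\beta)^{1/3}\,\mathbb E_nm_1^2\le(n\beta)^{1/3}(pd^3\beta)^{2/3}.$$
This rearranges to $K\ge d(p/n)^{1/3}$. □

### A.3 Proof of Theorem 4.2

We begin with square images, to which part (a) will be reduced.

**Theorem A.7.** *There is an absolute constant $C_0\ge8$ such that, for $p=d\ge d_0$ and $C_0d^2\le n\le d^{5/2}$, some design is $C(d^4/n)^{1/3}$-stable.*

*Proof.* Put $r=\lceil(d^4/n)^{1/3}\rceil$ and $\Lambda=nr^3/d^4$. Then $\sqrt d\le r\le d^{2/3}$ and $\Lambda\ge1$. Draw $X_i=U_iV_i^\top$ independently from the law in Lemma A.3, and write $P_i=V_iV_i^\top$ and $s=r^2/d^4$. We show that, with positive probability,
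$$\|F(M)\|^2\ge cs\|M^s\|^2\quad\text{whenever }\mathrm{rank}\,M\le2,\qquad\text{and}\qquad n\beta\le C\Lambda. \tag{11}$$
The second inequality says $\beta\le Crs$, so (11) gives $Cr$-stability.

*Step 1: the lower estimate.* We use the small-ball method [7]. Fix $M$ with $M^s\ne0$. By (8), the second moment of $f_M$ is at least $cs\|M^s\|^2$ conditionally on one of the two ranks. Given that rank, $U$ and $V$ are the leading columns of independent Haar matrices in $SO(d)$, and $f_M$ has degree four in their entries. Lemma A.5 and the Paley–Zygmund inequality give absolute constants $c_1,c_2>0$ with
$$\mathbb P\big(f_M(X)^2>c_1s\|M^s\|^2\big)\ge c_2.$$
These events are defined by a polynomial of degree four in the $4d^2$ entries of $(W_1,D_1,W_2,D_2)$. By (F4), if $C_0$ is large, then with probability at least $3/4$ they all have empirical frequency at least $c_2/2$. This proves the first part of (11).

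*Step 2: two properties of the subspaces.* Let $k=\lceil\log^2d\rceil$. We claim that, with probability tending to one as $d\to\infty$,
$$\Big\|\sum_{i\in I}P_i\Big\|_{\rm op}\le2\quad\text{for all }|I|=k, \tag{12}$$
$$\sum_{i=1}^n\|P_iWP_ib\|^2\le Cd\Lambda\|W\|^2\|b\|^2\quad\text{for all }W,b. \tag{13}$$

For $i\ne j$ and fixed unit $x,x'$, spherical concentration gives $\mathbb P(|\langle V_ix,V_jx'\rangle|>t)\le2e^{-dt^2/2}$. Take a union bound over all pairs $i,j$ and over $1/4$-nets of size at most $9^{2r}$. Since $\log n=o(r)$, we get $\max_{i\ne j}\|V_i^\top V_j\|_{\rm op}\le C\sqrt{r/d}$ with probability tending to one. The block Gram matrix $(V_i^\top V_j)_{i,j\in I}$ then has norm at most $1+Ckd^{-1/6}\le2$. This is (12).

For fixed unit $b$, the quadratic forms $W\mapsto\|P_iWP_ib\|^2$ are independent and have norm at most one. By Lemma A.3,
$$\mathbb E\|PWPb\|^2=d\,\mathbb Ef_{W,e_1b^\top}(X)^2\le Cr^3d^{-3}\|W\|^2.$$
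Apply (F3) with $t=C'd\Lambda\ge C'd$, for a large constant $C'$. The failure probability is at most $d^2e^{-C'd}$, which permits a union bound over a $1/2$-net of at most $5^d$ vectors $b$. The function $b\mapsto\sup_{\|W\|=1}(\sum_i\|P_iWP_ib\|^2)^{1/2}$ is a seminorm, so its maximum on the sphere is at most twice its maximum on the net. This proves (13).

From now on, fix ranks and frames $V_i$ satisfying (12) and (13).

*Step 3: the largest terms.* Let $W,D$ be unit matrices, and put $N_i=V_i^\top WV_i$. Then
$$f_{W,D}(X_i)=\langle U_i^\top DV_i,N_i\rangle=\langle U_i,DV_iN_i^\top\rangle.$$
Let $I(W)$ index the $k$ largest values of $\|N_i\|$, with ties broken by index. By (12),
$$\sum_{i\in I(W)}f_{W,D}(X_i)^2\le\sum_{i\in I(W)}\|N_i\|^2\le\sum_{i\in I(W)}\|WV_i\|^2\le2. \tag{14}$$
In particular, $\|N_i\|\le\theta:=\sqrt{2/k}$ for $i\notin I(W)$.

*Step 4: the remaining terms.* For matrices $G_i$ with the shapes of the $U_i$, define the linear map
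$$\Phi_{W,D}(G_1,\dots,G_n)=\big(\mathbf 1_{i\notin I(W)}\langle G_i,DV_iN_i^\top\rangle\big)_{i\le n}.$$
Let $\mathcal A$ be the set of these maps over unit $W,D$. Applying (13) to the rows of $D$ gives $\|\Phi_{W,D}\|^2\le Cd\Lambda$. The rows of $\Phi_{W,D}$ have disjoint supports, so its operator norm is its largest row norm, which is at most $\theta$.

Put $|W|_V=\max_i\|V_i^\top WV_i\|_{\rm op}$. If $I(W)=I(W')$, the triangle inequality gives
$$\|\Phi_{W,D}-\Phi_{W',D'}\|_{\rm op}\le\theta\|D-D'\|_{\rm op}+|W-W'|_V.$$
Therefore
$$\mathcal N(\mathcal A,\|\cdot\|_{\rm op},4\epsilon)\le n^k\,\mathcal N(\mathbb B,\|\cdot\|_{\rm op},\epsilon/\theta)\,\mathcal N(\mathbb B,|\cdot|_V,\epsilon).$$
For a standard Gaussian $d\times d$ matrix $G$, the usual norm and concentration bounds [17] give $\mathbb E\|G\|_{\rm op}\le2\sqrt d$ and $\mathbb E|G|_V\le2\sqrt{2r}+\sqrt{2\log n}\le C\sqrt r$. By (F2), the entropy integral in (F1) is at most
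$$C\big(\theta\sqrt{k\log n}+\theta\sqrt d\log d+\sqrt r\log d\big)\le C\sqrt d.$$
For independent standard Gaussian $G_i$, we conclude that $\mathbb E\sup_{\mathcal A}\|\Phi(G_1,\dots,G_n)\|\le C\sqrt{d\Lambda}$.

Realize $U_i$ as the polar factor in $G_i=U_i(G_i^\top G_i)^{1/2}$. The two factors are independent, and orthogonal invariance gives $\mathbb E[G_i\mid U_i]=t_iU_i$ for a scalar $t_i$. Gordon's bound on the smallest singular value [17] gives $t_i\ge\sqrt d-\sqrt{2r}\ge\sqrt d/2$. Multiplying $U_i$ by $t_i$ multiplies only the $i$-th output coordinate of $\Phi$. Jensen's inequality thus yields
$$\mathbb E\sup_{\mathcal A}\|\Phi(U_1,\dots,U_n)\|\le C\sqrt\Lambda.$$
By Markov's inequality and (14), $n\beta\le2+C\Lambda\le C'\Lambda$ with conditional probability at least $3/4$. Together with Steps 1 and 2, this proves (11) with positive probability. □

**Proof of Theorem 4.2(a).** Cover the $p$ rows by $q=\lceil p/d\rceil\le2p/d$ sets of size $d$, with each row in one or two sets. Let $n_0=\min\{\lfloor n/q\rfloor,\lfloor d^{5/2}\rfloor\}$. If the constants in the theorem are large enough, then $n_0\ge C_0d^2$. Take the design of size $n_0$ from Theorem A.7, with map $F_0$. Place a copy on each row set, with zeros in the other rows, and add zero images to reach size $n$.

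Let $M_j$ be obtained from $M$ by restricting every $D_h$ to the $j$-th row set. Then
$$n\|F(M)\|^2=n_0\sum_j\|F_0(M_j)\|^2,\qquad\sum_j\|M_j^s\|^2\ge\|M^s\|^2,\qquad\sum_j\|M_j\|^2\le2\|M\|^2.$$
Restriction does not increase rank, so the stability constant at most doubles. It is therefore at most $C(d^4/n_0)^{1/3}\le C'K_*$. □

**Proof of Theorem 4.2(b).** Let $r=\lceil\sqrt d\rceil$ and $t=\lceil C_1d^{1/4}\rceil$. Take $R$ uniform on $\{r-t,r+t\}$ in (3). Once $C_1$ is fixed, both ranks lie in $[1,2\sqrt d]$ for large $d$. With $x=t^2/r^2$,
$$\mathbb ER=r,\qquad\mathbb ER^2=r^2(1+x),\qquad\mathbb ER^3=r^3(1+3x).$$
Lemma A.2 gives
$$\frac{\gamma_1\gamma_3}{\gamma_2^2}\ge\frac{1+3x}{(1+x)^2}\,(1-Cd^{-1/2}),$$
where $C$ does not depend on $C_1$. The fraction on the right is $1+x-O(x^2)$, and $x\sim C_1^2d^{-1/2}$. We may thus fix $C_1$ so that $\gamma_1\gamma_3\ge\gamma_2^2$ for all large $d$. For unit $W,D$, (7) and Lemma A.1 then give
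$$\gamma_2-2\gamma_3\ \le\ p\,\mathbb Ef_{W,D}^2\ \le\ \big(\sqrt{\gamma_1}\|A\|+\sqrt{\gamma_3}\|B\|\big)^2+2\gamma_2+4\gamma_3.$$

Put $\omega=\|W\|_{\rm op}$. Then $\|A\|\le\omega$. Bounding the trace by the sum of singular values gives $\|B\|\le2+\sqrt{d(1-\omega^2)}$. By Cauchy–Schwarz, the expression being squared is at most $\sqrt{\gamma_1+d\gamma_3}+2\sqrt{\gamma_3}$.

Finally, $d^3\gamma_k=d^{(4-k)/2}(1+O(d^{-1/2}))$. The design supplied by Lemma A.4 therefore has
$$\frac\beta\alpha\le\frac{2d^{3/2}+O(d)}{d-O(\sqrt d)}=2\sqrt d+O(1).\qquad\square$$

### A.4 Proof of Theorem 5.1

*Lower bound.* A Haar orthogonal matrix divided by $\sqrt d$ is isotropic and has operator norm at most $3/4$. We can therefore fix such a $W$ for which the Gram matrix of $F(W,\cdot)$ has mean eigenvalue at most $\mu$. At least half of its eigenvalues are at most $2\mu$. Choose corresponding orthonormal eigenvectors $E_0,\dots,E_k$, with $k=\lceil pd/2\rceil-1\ge pd/4$. For $\omega\in\{\pm1\}^k$, set
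$$D_\omega=\sqrt{1-\epsilon^2}\,E_0+\frac\epsilon{\sqrt k}\sum_{j=1}^k\omega_jE_j,\qquad\epsilon^2=\frac14\min\Big\{1,\frac{k\sigma^2}{n\mu}\Big\}.$$

At Hamming distance $h$, we have $\langle D_\omega,D_{\omega'}\rangle=1-2\epsilon^2h/k\in[0,1]$, so $\mathrm{dist}^2(D_\omega,D_{\omega'})\ge2\epsilon^2h/k$. Neighboring hypotheses have Kullback–Leibler divergence at most $4n\mu\epsilon^2/(k\sigma^2)\le1$. By Assouad's lemma [16], every estimator of $\omega$ has expected Hamming error at least $ck$ for some $\omega$. Since $\mathrm{dist}$ is a metric on lines, replacing $\widehat D$ by the nearest $D_{\widehat\omega}$ at most doubles its error. Hence $\mathcal R\ge c\epsilon^2$, and we substitute $\mu=\beta/K$.

*Upper bound.* Let $(\widehat W,\widehat D)$ minimize the squared loss over $\Theta$, and put $M=\widehat W\circ\widehat D-W\circ D$. Let $\mathcal S$ be the set of unit vectors of the form $F(M')$ with $\mathrm{rank}\,M'\le2$. Comparing the losses at the estimate and at the truth gives
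$$\|F(M)\|\le2\sigma n^{-1/2}\sup_{u\in\mathcal S}\langle\xi,u\rangle,\qquad\xi=\varepsilon/\sigma.$$

The halfspaces $\{\xi:\langle\xi,F(M')\rangle>0\}$ fall under (F4) with $m=2(pd+d^2)$. The Gaussian measure of the symmetric difference of two such halfspaces is the angle between their normals, divided by $\pi$. Hence $\mathcal N(\mathcal S,\|\cdot\|,\epsilon)\le(C/\epsilon)^{Cm}$. Dudley's inequality and Gaussian concentration [17] give $\mathbb E\|F(M)\|^2\le C\sigma^2m/n$.

Stability and Lemma A.1 give $\|M\|^2\le8L\|F(M)\|^2/\beta$. Projecting the columns of $M$ orthogonally to $\mathrm{vec}(\widehat W)$ shows that $\mathrm{dist}(\widehat W,W)\le\|M\|$, and likewise for $D$. Since also $\mathcal R\le2$, the upper bound follows.

For (4), apply Theorem 3.1 to the lower bound. For the upper bound, rescale the design of Theorem 4.2(a) so that $\beta=1$. □

### A.5 Proof of Theorem 5.2

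**Part (a).** Put $\eta=1-\varrho\in[0,1]$. We may assume $\eta>0$ and $K\le d/2$, as the claim is otherwise immediate. Lemma A.6 then applies at every point of $\Theta$.

Draw independently a uniform unit vector $a\in\mathbb R^p$, a uniform orthonormal frame $U\in\mathbb R^{d\times2}$, and a uniform orthonormal frame $(v,V)\in\mathbb R^{d\times3}$ with first column $v$. Consider the parameter
$$W=UV^\top/\sqrt2,\qquad D=av^\top,$$
which belongs to $\Theta$. For $z\in\mathbb R^2$, define
$$g_z=F(Uzv^\top,D)\in\mathcal U,\qquad h_z=F(W,\sqrt2\,a(Vz)^\top)\in\mathcal V.$$
Direct substitution gives
$$\|g_z-h_z\|^2=\mathbb E_n\big[a^\top XU\{(v^\top Sv)I_2-V^\top SV\}z\big]^2$$
and
$$\|g_z\|^2=z^\top U^\top\Sigma Uz,\qquad\Sigma=\mathbb E_n\big[(v^\top Sv)^2X^\top aa^\top X\big].$$
Since $z$ ranges over a plane, some unit $z$ has $g_z\perp F(W,D)$. Applying (9) to this $z$ yields
$$\eta\,\lambda_{\min}(U^\top\Sigma U)\le\sum_{j=1}^2\|g_{e_j}-h_{e_j}\|^2. \tag{15}$$

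We average both sides. For fixed $x\in\mathbb R^2$, we have $\mathbb E_{a,U}(a^\top XUx)^2=m_1\|x\|^2/(pd)$. By (6), each diagonal entry of $(v^\top Sv)I_2-V^\top SV$ has second moment at most $4m_2/d^2$, and each off-diagonal entry at most $m_2/d^2$. By (10), the right side of (15) has mean at most $10\mu$.

For the left side, condition on $(a,v)$ and put $\bar\lambda=\mathrm{tr}\Sigma/d$. We have $\|\Sigma\|_{\rm op}\le\beta$, because $u^\top\Sigma u=\|F(uv^\top,D)\|^2$. A symmetric $2\times2$ matrix $H$ satisfies
$$\lambda_{\min}(H)=\tfrac12\mathrm{tr}H-\sqrt{\tfrac14(H_{11}-H_{22})^2+H_{12}^2}.$$
Hence (6) and Jensen's inequality give
$$\mathbb E_U\lambda_{\min}(U^\top\Sigma U)\ge\bar\lambda-\sqrt{2\,\mathrm{tr}\Sigma^2/d^2}\ge\bar\lambda-\sqrt{2\beta\bar\lambda/d}\ge\bar\lambda/2-\beta/d.$$
Moreover, $\mathbb E_{a,v}\bar\lambda\ge\nu:=\mathbb E_nm_1^3/(pd^3)$, again by Jensen's inequality. Thus
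$$\eta\,(\nu/2-\beta/d)\le10\mu. \tag{16}$$

Testing the design with $I/\sqrt d$ and a uniform unit $D$ gives $\mathbb E_nm_3\le pd^2\beta$. Since $m_2^2\le m_1m_3$, Cauchy–Schwarz gives $(\mathbb E_nm_1m_2)^2\le\mathbb E_nm_1^3\cdot\mathbb E_nm_3$. Therefore $\mu^2\le\nu\beta/d$, that is, $\nu/\mu\ge d/K$. Dividing (16) by $\mu$ and using $K\le d/2$,
$$10\ge\eta\Big(\frac d{2K}-\frac Kd\Big)\ge\frac{\eta d}{4K}.$$
This proves (a).

**Part (b).** Apply Lemma A.4 to the law in Lemma A.3. Since $r\le\sqrt d$, the resulting design has $\beta\le Csd/r$. By (8), it is $(Cd/r)$-stable. In particular $\alpha>0$, so Lemma A.6 applies.

Fix $(W,D)\in\Theta$, and introduce the inner product
$$\langle W_1,W_2\rangle_r=\langle W_1,W_2\rangle+(\mathrm{tr}W_1)(\mathrm{tr}W_2)/r.$$
Take $g,h$ as in (9). Write $g=F(W',D)+ty$ with $t\in\mathbb R$ and $\langle W',W\rangle_r=0$. Because $g\perp y$, (8) gives
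$$\|g\|^2\le\|F(W',D)\|^2\le Csr\|W'\|_r^2. \tag{17}$$

Since $y\in\mathcal V$, we have $g-h=F(M)$ with $M=W'\circ D-W\circ D'$ for some $D'$. Put $B_0=(\mathrm{tr}W')D-(\mathrm{tr}W)D'$. The difference $B-B_0=\sum_hD_hW_h$ is linear in $M$. Evaluating it on a singular value decomposition of $M$ gives $\|B-B_0\|\le\sqrt2\|M\|$, and so $\|B_0\|^2\le2\|B\|^2+4\|M\|^2$. By (8) and Lemma A.1,
$$\|g-h\|^2\ge cs\big(\|M\|^2+\|B_0\|^2/r\big)=cs\big(\|W'\|_r^2+\|W\|_r^2\|D'\|^2\big)\ge cs\|W'\|_r^2,$$
where the equality uses $\langle W',W\rangle_r=0$. Comparing with (17), we obtain $1-\varrho(W,D)\ge c/r$ uniformly over $\Theta$. □
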